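# Self-fulfilling conjectures without source code. The price of feedback in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic modeling, a learner announces programs for the behavior of a learnee that reads these programs and reacts to them. We ask how much has to be known about the reaction. For *forgetful* learnees, whose output depends only on the round number and the latest conjecture, we show that its computability is enough, provided the final program may make finitely many errors. If the possible *behaviors* can be learned passively from data with gaps, then one learner succeeds against *every* computable way of choosing a behavior in response to a conjecture.

Our main theorem gives the cost. Suppose that $d$ mind changes suffice for the passive problem, and that the learner is told that the reaction has a $K$-bit program, of unknown running time. Then, for fixed $d$, $O(K^{d+1}/\log^d K)$ mind changes suffice. For deterministic learners and optimal programming systems, this is tight on the step functions with $d$ jumps.

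We also show that a fixed point in Kleene's recursion theorem can be found with $K+1$ queries to a total $K$-bit function, and that, under the same conventions, $K-O(1)$ queries are necessary. An average-case polynomial time version of this task, with probabilistic programs, is solvable iff infinitely-often one-way functions do not exist.

*Keywords:* Inductive inference, dynamic modeling, recursion theorem, mind change complexity

## 1. Introduction and motivation

In learning in the limit [9], a learner sees more and more of a sequence and has to settle on a program for it. The sequence is fixed in advance. Case and Kötzing [5] removed this assumption. In their *dynamic modeling*, the learnee sees every conjecture, and the learner has to settle on a program for the sequence that results. A correct conjecture is thus a self-fulfilling prophecy.

Two of their results say when such a conjecture can be had. Every computable learnee has one [5, Proposition 4.1]. It is obtained by applying the recursion theorem to the learnee's source code. Furthermore, every computably enumerable class of total learnees can be modeled by a single learner [5, Theorem 5.3], who tries the source codes one after another. In both cases the learner starts from a theory of *how the learnee reacts*.

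This is a lot to ask. We may know what kinds of things another person does without any idea of how our remarks lead to one of them rather than another. We therefore separate the two. A *reaction* assigns to each conjecture $e$ a *behavior* $G_e$, which the learnee displays while $e$ is being announced. We call such a learnee *forgetful*. The behaviors lie in a known class $\mathcal S$. The reaction is an arbitrary total computable function, so in general it cannot be identified, even when all behaviors are constant.

Nonetheless a self-fulfilling conjecture can be found, up to finitely many errors. Its cost is governed by the *passive* mind change complexity of $\mathcal S$. The following table shows three cases. Its last column counts the distinct conjectures needed by a deterministic learner that is told that the reaction has a $K$-bit program in an optimal programming system.

| Behaviors | Passive mind changes | All computable reactions | $K$-bit reactions |
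|---|---|---|---|
| Constant | $0$ | learnable | $\Theta(K)$ |
| At most $d$ jumps ($d$ fixed) | $d$ | learnable | $\Theta(K^{d+1}/\log^d K)$ |
| Finitely many jumps | unbounded | learnable | $2^{\Theta(K)}$ |

The paper is organized as follows. Section 2 fixes notation.

Section 3 treats the simplest case, the recursion theorem itself. Theorem 3.1 says that the source code of a total $K$-bit function can be replaced by $K+1$ queries, and that this is optimal up to an additive constant.

Section 4 concerns forgetful learnees with no bound on $K$. By Theorem 4.4, one learner models all those with behaviors in $\mathcal S$, up to finitely many errors, whenever $\mathcal S$ is passively learnable from data with gaps. For learnees that report their behavior cumulatively, Corollary 4.5 turns this into an equivalence with Gold's criterion. Theorem 4.6 gives one learner for all computable finite-state learnees. Propositions 4.7 and 4.8 mark the limits: the number of errors cannot be bounded in advance, and a single counter in the learnee can defeat every learner.

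Section 5 contains the main result, Theorem 5.1. Its upper bound holds for every class that is learnable from data with gaps with $d$ mind changes. Its lower bounds complete the table.

Section 6 asks that the self-fulfilling program be fast. For polynomial time reactions with a random key, and probabilistic programs, Theorem 6.1 shows that queries suffice iff there are no infinitely-often one-way functions.

**Earlier work.** Correct public prediction was first obtained from continuity and Brouwer's theorem [11]; a PAC treatment is in [19]. Besides [5], the closest work is by Spear [23]. He views a rational expectations equilibrium as a fixed point in the recursion theorem, and learns it by first identifying the reaction within a restricted class. Our learners do not identify the reaction. Note that [5, Theorem 5.3] allows unlimited memory and gives exact programs, so it is not subsumed by our results.

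Learning with a bound on program size goes back to Freivalds and Wiehagen [7]. Hoyrup and Rojas [14] show that such a bound can replace a program when semideciding properties of a function. The link between fixed points and Kolmogorov complexity is studied in [17]. Theorem 3.1 combines self-reference with the halving method of Bārzdiņš and Freivalds [3], which is applied to succinct instances of finite search problems in [18]. Letting a program follow a convergent sequence of other programs is the device behind Arslanov's theorem on almost fixed points [1]; see also [24]. These almost fixed points are obtained from source code. I know of no earlier bound on the number of experiments needed to find one without it.

## 2. Mathematical preliminaries

For computability we follow [21]. $\mathbb N$ is the set of natural numbers and $\mathcal R$ the set of total computable functions. Finite objects are identified with their codes, and logarithms are to base 2. We write $f[n]$ for the sequence $f(0),\dots,f(n-1)$. For a finite sequence $x$, $\mathrm{len}(x)$ is its length and $\mathrm{last}(x)$ its last entry. We write $f=^a f'$ if $f$ and $f'$ differ on at most $a$ arguments, and $f=^*f'$ if they differ on finitely many. An undefined value differs from every number.

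We fix an acceptable programming system $\varphi$. A function is *$K$-bit* if it equals $\varphi_i$ for some $i<2^K$. For the lower bounds we assume that $\varphi$ is *optimal* [22]: for each partial computable $\psi$ there is a constant $c$ such that $\psi(w,\cdot)$ is $(|w|+c)$-bit for every binary string $w$.

We use Case's Operator Recursion Theorem (**ORT**) [4] in the following form. Suppose that partial functions $\theta_u$ are computed, uniformly in $u$, from a function $u\mapsto e_u$. Then there is a 1-1 computable function $u\mapsto e_u$ such that $\varphi_{e_u}=\theta_u$ for all $u$. We call $u$ the *name* of $e_u$.

A *learner* $h$ is a partial computable function on finite sequences, and a *learnee* $g$ is a total computable one. Their *play* is the pair $(p,q)$ given by
$$p(n)=h(q[n]),\qquad q(n)=g(p[n]).$$
For $a\in\mathbb N\cup\{*\}$, $h$ **XEx**$^a$*-learns* $g$ if $p$ is total and converges to some $e$ with $\varphi_e=^a q$ [5]. A *mind change* is an $n$ with $p(n+1)\ne p(n)$. A class of learnees is in **XEx**$^a$ if one learner learns all its members.

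**Ex** denotes ordinary passive identification of functions in the limit. **Ex**$_d$ denotes identification with at most $d$ mind changes, where the learner may output "?" before its first conjecture [6].

**Definition 2.1.** A *reaction* is a total computable $G:\mathbb N^2\to\mathbb N$. Its *behaviors* are the functions $G_e=G(e,\cdot)$. The *forgetful learnee* $g_G$ outputs $0$ on the empty sequence, and $G(\mathrm{last}(\tau),\mathrm{len}(\tau))$ on any other sequence $\tau$. Thus
$$q(0)=0,\qquad q(n)=G_{p(n-1)}(n)\quad(n\ge1).$$
For $\mathcal S\subseteq\mathcal R$, let $\mathcal F(\mathcal S)$ be the class of all $g_G$ such that every behavior of $G$ is in $\mathcal S$. We call $g_G$ $K$-bit if $G$ is.

A *jump* of $f$ is an $n$ with $f(n+1)\neq f(n)$. Let $\mathrm{Step}_d$ be the class of functions with at most $d$ jumps, and let $\mathrm{Step}_*=\bigcup_d\mathrm{Step}_d$.

An algorithm or learner that is *given $K$* is a single algorithm with $K$ as an additional input. Outside Section 6, all algorithms are deterministic.

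## 3. The recursion theorem without source code

A *fixed point* of $f\in\mathcal R$ is an $e$ with $\varphi_e=\varphi_{f(e)}$. The idea of the next proof is to let each query predict its own answer by a vote among all $K$-bit programs. The vote may never end. This does no harm, because it takes place inside the query, and the query can be asked without being run.

**Theorem 3.1** (Black-Box Recursion Theorem). *There is an algorithm that, given $K$ and oracle access to a total $K$-bit function $f$, makes $K+1$ queries and outputs a fixed point of $f$. Every algorithm for this task makes at least $K-O(1)$ queries on some total $K$-bit $f$.*

**Proof.** For a sequence $y$, let $V(y)$ be the set of all $i<2^K$ such that $\varphi_i(e_{y[t]})=y(t)$ for every $t<\mathrm{len}(y)$. Here the programs $e_y$ are obtained by **ORT**, uniformly in $K$, and act as follows. With $j=\mathrm{len}(y)$, program $e_y$ searches for a number $v$ with $|V(yv)|>2^{K-j-1}$. If it finds one, it behaves like $\varphi_v$.

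The algorithm queries $y(j)=f(e_{y[j]})$ for $j=0,\dots,K$. It then dovetails the searches of these $K+1$ programs until, for some $j$, the search of $e_{y[j]}$ returns $y(j)$. That program is a fixed point.

Such a $j$ exists. Since $V(y[K+1])$ contains a program for $f$, there is a least $j\le K$ with $|V(y[j+1])|>2^{K-j-1}$. Then $|V(y[j])|\le 2^{K-j}$. The sets $V(y[j]v)$ are disjoint subsets of $V(y[j])$, so $y(j)$ is the only value that passes the threshold.

For the lower bound, let $A$ solve the task. At the cost of one query, assume that $A$ queries its output, and also that it never repeats a query. Fix programs $c_0,c_1$ for two different functions. Run $A$ on $K$, and answer each query $e$ by some $c_b$ with $\varphi_{c_b}\ne\varphi_e$. Continue until $Q$ queries have been answered or no further query ever comes. Let $w$ be the string of the bits $b$ used, and let $f$ give these answers on these queries and $c_0$ elsewhere.

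The function $f$ is total and is computed from $K$ and $w$. We can encode both in a string of length $K-c$, consisting of a self-delimiting code for $c$ followed by $w10\cdots0$. Hence $f$ is $K$-bit for a suitable $Q=K-O(1)$. None of the recorded queries is a fixed point of $f$, so $A$ makes a further query. Therefore $|w|=Q$. □

## 4. Universal dynamic modeling

### 4.1. Trackers and promises

A learner sees the behavior $G_e$ only while it announces $e$. The relevant passive notion is therefore learning from data with gaps (cf. [8]). A *sample* of $f$ is a finite sequence of pairs $(n,f(n))$ with increasing $n$.

**Definition 4.1.** A *tracker* for $\mathcal S$ is a total computable map $M$ from finite sequences of pairs to $\mathbb N\cup\{?\}$. It starts with $?$ and never returns to $?$ after giving a number. For every $f\in\mathcal S$ and every infinite $X\subseteq\mathbb N$, when $M$ reads the restriction of $f$ to $X$ in order, we require:

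1. its output changes only finitely often;
2. if $X$ is cofinite, its final output is a number $a$ with $\varphi_a=^*f$.

A *guess* is a numerical output that differs from the preceding output. A *$d$-tracker* makes at most $d+1$ guesses along any sample of a member of $\mathcal S$.

**Example 4.2.**

- Every computably enumerable class of total functions has a tracker, namely identification by enumeration [9].
- Guessing the constant function with the last value seen is a tracker for $\mathrm{Step}_*$ and a $d$-tracker for $\mathrm{Step}_d$.
- Let $\hat f(n)=f[n]$ be the *cumulative* form of $f$, and let $\hat{\mathcal S}=\{\hat f\mid f\in\mathcal S\}$. If $\mathcal S\in\mathbf{Ex}$, then $\hat{\mathcal S}$ has a tracker: apply a total learner for $\mathcal S$ to the last value seen, and convert its conjecture to cumulative form. If $\mathcal S\in\mathbf{Ex}_d$, this gives a $d$-tracker.

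Our two main constructions share the following scheme. Fix a tracker $M$, and let $h$ be the learner under construction. A *history* is a finite sequence of learnee outputs.

The *sample of $e$* in a history $x$ consists of the pairs $(n,x(n))$ with $1\le n<\mathrm{len}(x)$ and $h(x[n-1])=e$. The *report* on $e$ in $x$ is the output of $M$ on this sample. The *guesses* of $e$ in $x$ are those that $M$ makes along it.

A program $i$ *supports* $x$ *at stage $s$* if

- $\mathrm{len}(x)<s$, and $x$ is empty or begins with $0$; and
- for $1\le n<\mathrm{len}(x)$, the computation $\varphi_i(h(x[n-1]),n)$ halts within $s$ steps with value $x(n)$.

The histories supported by $i$ form a chain that is closed under prefixes and grows with $s$. If $\varphi_i=G$, the histories that $i$ eventually supports are exactly the prefixes of $q$ in the play of $h$ with $g_G$.

Each conjecture $e_u$ has a *promise* $\pi_s(u)\in\mathbb N$ at each stage $s$, and it follows its promises:
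$$\varphi_{e_u}(n)=\varphi_{\pi_n(u)}(n).\tag{1}$$
We will compute $\pi_s$ from the action of $h$ on histories shorter than $s$, and then define $h$ on histories of length $s$. For any total 1-1 map $u\mapsto e_u$, this recursion yields total functions $\pi$ and $h$. Thus **ORT** provides conjectures satisfying (1).

**Lemma 4.3.** *Let $g_G\in\mathcal F(\mathcal S)$. Suppose that $h$ converges to $e_u$ in its play with $g_G$, and that $\pi_s(u)$ equals the final report on $e_u$ for all large $s$. Then $h$ **XEx**$^*$-learns $g_G$.*

**Proof.** The behavior $G_{e_u}$ is sampled on a cofinite set. So the final report is a number $a$ with $\varphi_a=^*G_{e_u}=^*q$. By (1), $\varphi_{e_u}=^*\varphi_a$. □

### 4.2. Arbitrary computable reactions

**Theorem 4.4** (Universal Dynamic Modeling). *If $\mathcal S$ has a tracker, then $\mathcal F(\mathcal S)\in\mathbf{XEx}^*$. A learner that is given $K$ needs at most $2^K$ distinct conjectures for the $K$-bit members of $\mathcal F(\mathcal S)$.*

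**Proof.** Use one conjecture $e_i$ for each program $i$. Let $\pi_s(i)$ be the report on $e_i$ in the longest history that $i$ supports at stage $s$. If there is no such history, or the report is $?$, let $\pi_s(i)=0$.

The learner moves along a computable list in which every $i$ occurs infinitely often. On a history $x$ of length $s$, it stays at its current entry $i$ if the report on $e_i$ in $x$ is $?$ or $\pi_s(i)$. Otherwise it advances by one place. It then announces the conjecture of its current entry.

Let $g_G\in\mathcal F(\mathcal S)$ and $\varphi_i=G$. Suppose that the learner advances infinitely often. Then it announces $e_i$ infinitely often, so the report on $e_i$ stabilizes. The stable value is a number, since the learner keeps leaving $e_i$. As $i$ supports longer and longer prefixes of $q$, the promise $\pi_s(i)$ converges to the same number. So the learner eventually never leaves $e_i$, a contradiction.

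Hence the learner stays at some entry $j$ forever. The report on $e_j$ is eventually a number, and from then on it equals $\pi_s(j)$. Lemma 4.3 applies. Given $K$, use only the programs $i<2^K$. □

For learnees that report cumulatively, feedback therefore has no effect on what is learnable.

**Corollary 4.5.** *For every $\mathcal S\subseteq\mathcal R$,*
$$\mathcal F(\hat{\mathcal S})\in\mathbf{XEx}^*\quad\Longleftrightarrow\quad\mathcal S\in\mathbf{Ex}.$$

**Proof.** "⇐": By Example 4.2 and Theorem 4.4.

"⇒": Reading $f\in\mathcal S$, simulate the play with the reaction $G(e,n)=f[n]$. The conjectures converge to some $a$ with $\varphi_a=^*\hat f$. In the limit we can also find the least $m$ such that no $n\ge m$ has $\varphi_a(n)$ defined and different from $f[n]$. From $a$ and $m$ we obtain a program for $f$. On input $x$, it searches for an $n>\max(x,m)$ with $\varphi_a(n)$ defined and returns entry $x$ of this value. □

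The reaction may also depend on a hidden state. A learnee is *finite-state* if there are a set $Z=\{0,\dots,m-1\}$, a state $z_0\in Z$, and total computable functions $\delta:Z\times\mathbb N\to Z$ and $o:Z\times\mathbb N\to\mathbb N$ such that
$$q(0)=0,\qquad q(n+1)=o(z_n,p(n)),\qquad z_{n+1}=\delta(z_n,p(n)).$$
No bound is assumed on $m$ or on the complexity of $\delta$ and $o$.

**Theorem 4.6.** *The class of all finite-state learnees is in $\mathbf{XEx}^*$.*

**Proof.** Write $\delta_e=\delta(\cdot,e)$. By **ORT** there are conjectures $e=e_u$, for $u=(i,m,z)$ with $z<m$, that act as follows on input $n$. The program treats $\varphi_i$ as a pair $(\delta,o)$ on $m$ states, and spends $n$ steps trying to compute $\delta(z',e)$ and $o(z',e)$ for all $z'<m$. If $n\ge1$ and it obtains legal values, it outputs $o(\delta_e^{\,n-1}(z),e)$. Otherwise it outputs $0$. All these programs are total.

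Fix a computable sequence of names $u_1,u_2,\dots$ in which every finite word of names occurs infinitely often. Phase $j$ begins at a round $t_j$ divisible by $j!$, with $t_1=0$. The learner announces $e_{u_j}$ until it sees an $n>t_j+j$ with $q(n)\ne\varphi_{e_{u_j}}(n)$. It then keeps announcing $e_{u_j}$ until it reaches a round $t_{j+1}$ divisible by $(j+1)!$. If some phase never ends, the learner succeeds.

Suppose that all phases end, against a learnee with $m$ states and program $i$. For $j\ge m$, the length of phase $j$ is a positive multiple of $m!$. The $m!$-th power of any map on $Z$ is idempotent. So phase $j$ acts on the state as $\delta_{e_{u_j}}^{m!}$, which depends only on $u_j$.

There is a word of names which, from every start state, at some point applies the name $(i,m,z)$ in state $z$, for some $z$. To build it, take the start states one by one. If the word built so far leads the next start state to $z$, append $(i,m,z)$.

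Hence there are arbitrarily late phases $j$ that begin in a state $z$ and have $u_j=(i,m,z)$. In such a phase, with $e=e_{u_j}$ and $n>t_j+j$,
$$q(n)=o(\delta_e^{\,n-1-t_j}(z),e)=o(\delta_e^{\,n-1}(z),e),$$
because $m!$ divides $t_j$ and $n-1-t_j\ge m$. Only $m$ such names exist, so for large $j$ the right side is $\varphi_e(n)$. That phase never ends, a contradiction. □

### 4.3. Two limits

The star in Theorems 4.4 and 4.6 cannot be replaced by a number, even for constant behaviors and one state. The proof uses finite branching trees in the manner of [16].

**Proposition 4.7.** *For every $a\in\mathbb N$, $\mathcal F(\mathrm{Step}_0)\notin\mathbf{XEx}^a$.*

**Proof.** Suppose that $h$ learns the class. A *table* $T$ assigns constant answers to finitely many conjectures. It is *open* if, in the play against $T$, $h$ reaches a conjecture outside $\mathrm{dom}(T)$. In that case let $e_T$ be the first such conjecture and $n_T$ the round in which its answer is due. The *children* of $T$ are the tables $T\cup\{e_T\mapsto v\}$.

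Call $T$ *clean* if, for each $e\in\mathrm{dom}(T)$, either $\varphi_e$ is not eventually equal to $T(e)$, or $\varphi_e$ differs in more than $a$ places from the data that $T$ determines. A clean table is open, since otherwise $h$ fails on its extension by zeros. It stays clean when we add any new conjecture $e$ with any answer other than the eventual value of $\varphi_e$, if there is one.

Call $T$ *good* if it is the root of a tree of open tables, of height $(a+1)|\mathrm{dom}(T)|$, in which every node below that height has three children. The good tables are computably enumerable, and every clean table is good.

Conversely, every good $T$ has a clean extension. Walk up its tree, devoting $a+1$ steps to each $e\in\mathrm{dom}(T)$. At a node $T'$, choose a child whose new answer differs both from $\varphi_e(n_{T'})$ and from the eventual value of $\varphi_{e_{T'}}$. The leaf reached is clean.

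So every good table has a good extension whose domain contains any prescribed number. Starting from the empty table, we can compute a chain of good tables whose union is total. This union defines a member of $\mathcal F(\mathrm{Step}_0)$. All tables of the chain are open, so $h$ announces infinitely many conjectures against it, a contradiction. □

Nor can finite memory be relaxed to one counter. For a computable binary sequence $b$, let $g^b$ output $b(j)$ when the conjectures it has seen contain $j$ mind changes, and $0$ in the first round.

**Proposition 4.8.** *The class of all $g^b$ is not in $\mathbf{XEx}^*$.*

**Proof.** Suppose that $h$ learns the class, and that $b[j]$ forces $j$ mind changes, after which $h$ announces $e$. The function $\varphi_e$ cannot be both eventually $0$ and eventually $1$. So one of the two values for $b(j)$ forces another mind change, and we find such a value by dovetailing. This defines a computable $b$ on which $h$ does not converge. □

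## 5. The price of feedback

The learner of Theorem 4.4 may try $2^K$ conjectures. We now show that a bound on passive mind changes reduces this to a polynomial, and we determine the worst case.

**Theorem 5.1** (Price of Feedback). *Fix $d\in\mathbb N$.*

1. *If $\mathcal S$ has a $d$-tracker, then some learner, given $K\ge2$, **XEx**$^*$-learns every $K$-bit member of $\mathcal F(\mathcal S)$ with $O(K^{d+1}/\log^dK)$ mind changes.*
2. *If a learner, given $K$, **XEx**$^*$-learns every $K$-bit member of $\mathcal F(\mathrm{Step}_d)$, then it announces $\Omega(K^{d+1}/\log^dK)$ distinct conjectures against one of them.*
3. *With $\mathrm{Step}_*$ in place of $\mathrm{Step}_d$, it announces at least $2^{K/2-O(\log K)}$ distinct conjectures against one of them.*

By Example 4.2, part 1 applies to $\mathrm{Step}_d$, and to $\hat{\mathcal S}$ for every $\mathcal S\in\mathbf{Ex}_d$.

### 5.1. The upper bound

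A conjecture cannot see the real play. It can only simulate the plays of all $K$-bit programs and promise what suits some of them. The learner announces a conjecture whose promise suits the real play, and so forces the learnee either to confirm it or to use up one of its $d+1$ guesses.

We proceed in levels. Level $r$ turns a supply of conjectures with $r$ guesses into a smaller supply with $r+1$ guesses. Level 1 uses halving and costs $O(K)$ conjectures. At higher levels, each supply is large enough to be shared among $D=K^{\Omega(1)}$ competing plays. So only about $K/\log D$ repetitions are needed per level.

**Proof of part 1.** We use the scheme of Section 4.1, with histories as names; everything is uniform in $K$. Let $W_s(x)$ be the number of programs $i<2^K$ that support $x$ at stage $s$. This *weight* is nondecreasing in $s$. The weights of pairwise incomparable extensions of $x$ sum to at most $W_s(x)$. Put
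$$D=\lceil K^{1/(d+1)}\rceil,\qquad L=\lfloor K/\log D\rfloor+1,\qquad b_r=(3D)^{d+1-r},\qquad m=K+3b_1,$$
where $1\le r\le d+1$. Note that $D^L>2^K$.

*Blocks.* The learner runs a routine made of instructions "*hold $e$ until $C$*". On a history $x$, it tests $C$ using $x$ and the stage $s=\mathrm{len}(x)$. If $C$ is true, it goes to the next instruction within the same round. Otherwise it announces $e$ and tests $C$ again in the next round.

The routine consists of nested *blocks* of levels $0,\dots,d+1$. For $r\ge1$, an $r$-block that finishes *returns* $b_r$ conjectures that were created inside it and have at least $r+1$ guesses each.

A block is identified by its level and the history at which it starts. These determine the blocks that enclose it and its position among them. An *ending* of a block is a history at which it finishes. The endings of a block are pairwise incomparable.

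*Leaders and awards.* The following notions depend only on the stage, and not on the real play.

- The *leader* of a 0-block at stage $s$ is its ending of largest positive weight, if there is one. Ties, here and below, go to the least code.
- Let $2\le r\le d+1$, and let $B$ be the $t$-th $(r-1)$-block inside an $r$-block. An ending $y$ of $B$ is *heavy* once $W_s(y)>2^K/D^t$. The first $D$ endings to become heavy are the *winners* of $B$.
- When $y$ becomes a winner, $B$ *awards* to $y$ the first $3b_r$ conjectures that $B$ returns at $y$ and has not awarded before. There are enough, since $D\cdot3b_r=b_{r-1}$. Such an award has *level* $r$. Its *value* is the $r$-th guess of the conjecture in $y$.

A conjecture is created in only one block of each level, so it receives at most one award of each level.

*Promises.* Let $\pi_s(x)$ be the value of the highest-level award that $e_x$ has received by stage $s$. If there is none, let it be the first guess of $e_x$ in the leader of the 0-block starting at $x$. If there is no such leader, let it be $0$.

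*The routine.*

- A **0-block** starting at $x$ creates $e_x$ and holds it until it has a guess. This takes at least one round.
- A **1-block** runs $m$ consecutive 0-blocks, the $j$-th from history $x_j$ to history $x_{j+1}$. Then, for $j=m,m-1,\dots,1$ in this order, it holds $e_{x_j}$ until
  - (a) $e_{x_j}$ has at least two guesses, or
  - (b) $e_{x_j}$ has received an award, or
  - (c) $W_s(x_{j+1})\ge1$ and the leader of the $j$-th 0-block is not $x_{j+1}$.

  It returns the first $b_1$ conjectures released by (a).
- An **$r$-block**, $r\ge2$, runs $L$ consecutive $(r-1)$-blocks, the $t$-th from $x_t$ to $x_{t+1}$. It then holds the conjecture last announced until, for some $t$, the history $x_{t+1}$ is a winner of the $t$-th of these blocks. It fixes the least such $t$. It takes in turn each of the $3b_r$ conjectures $e$ that this block awarded to $x_{t+1}$, and holds $e$ until
  - (a) $e$ has at least $r+1$ guesses, or
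  - (b) $e$ has received an award of level greater than $r$.

  It returns the first $b_r$ conjectures released by (a).

The learner $h$ runs one $(d+1)$-block. Should that block finish, $h$ repeats its last conjecture forever.

Only histories shorter than $s$ have positive weight at stage $s$, and there are finitely many of them. Hence leaders, awards and promises at stage $s$ can be computed from the action of $h$ on shorter histories, as the scheme requires. It remains to check, along with this recursion, that the return instructions can be carried out.

**Claim 1.** *Along any history, an $r$-block with $r\ge1$ that completes its holds has released at least $b_r$ conjectures by (a).*

*Proof.* Suppose a conjecture created in this block receives an award of level $\ell>r$. That award is made by the unique $(\ell-1)$-block that equals or encloses our block, and that block awards at most $b_{\ell-1}$ conjectures in all. So at most $b_r+\dots+b_d\le2b_r$ conjectures are released by (b). This settles the case $r\ge2$.

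For $r=1$, suppose that $e_{x_j}$ is released by (c) at stage $s$. The leader is an ending different from $x_{j+1}$ and of at least the same weight. Therefore
$$W_s(x_j)\ge2\,W_s(x_{j+1})\ge2 .$$
If the next release by (c) concerns $j'<j$ and happens at stage $s'\ge s$, then $x_{j'+1}$ is a prefix of $x_j$, and so
$$W_{s'}(x_{j'})\ge2\,W_{s'}(x_{j'+1})\ge2\,W_s(x_j).$$
Weights never exceed $2^K$, so there are at most $K$ releases by (c). At least $m-K-2b_1=b_1$ releases remain. □

Now let $h$ play with a $K$-bit member of $\mathcal F(\mathcal S)$, and let $W=\lim_sW_s$. Every prefix $x$ of $q$ has $W(x)\ge1$.

**Claim 2.** *Every wait for a winner ends.*

*Proof.* We have $W(x_{L+1})\ge1>2^K/D^L$. Let $t\geq 1$ be least with $W(x_{t+1})>2^K/D^t$. Then $W(x_t)\le2^K/D^{t-1}$. So fewer than $D$ endings of the $t$-th block ever become heavy. The history $x_{t+1}$ is one of them, and hence becomes a winner. □

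**Claim 3.** *The learner $h$ succeeds.*

*Proof.* No conjecture ever has $d+2$ guesses. By Claim 1, the $(d+1)$-block therefore never finishes, so one hold lasts forever. It is not the hold of a 0-block, because a tracker makes a guess on a cofinite set. By Claim 2, it is not a wait for a winner. Two cases remain.

Suppose that a 1-block holds $e_{x_j}$ forever in its backward pass. Then $e_{x_j}$ has exactly one guess and never receives an award. At all large stages the leader is $x_{j+1}$. So the promise is eventually that one guess.

Suppose that an $r$-block, $r\ge2$, holds an awarded conjecture $e$ forever. Then $e$ has exactly $r$ guesses. Its highest award is the one of level $r$ made to $x_{t+1}$, which is a prefix of $q$. So the promise is eventually the $r$-th guess of $e$ in the real play.

In both cases the promise is eventually the final report, and Lemma 4.3 applies. □

Finally, let $H_r$ be the largest possible number of holds in an $r$-block. We have $H_1\le2m$ and $H_r\le LH_{r-1}+1+3b_r$, where $1+3b_r\le m$ for $r\ge2$. So the number of mind changes is at most $2m(L+1)^d$. Since $m=O(K)$ and $L=O(K/\log K)$, part 1 follows. □

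### 5.2. The lower bounds

The adversary has to force many more than $K$ conjectures with a reaction of only $K$ bits. It can do so because a long play need not be described. Once such a play is known to exist, it can be found by search. Bits are needed only to refute its conjectures afterwards, and $N$ conjectures can be refuted together with about $\log N$ bits.

**Proof of part 2.** Let $h$ be the learner, and let $K$ be large. Consider pairs $P=(t,T)$, where $T$ assigns explicitly given functions $T_e\in\mathrm{Step}_d$ to finitely many conjectures $e$. Let $G^P$ be the reaction with these behaviors, and with behavior $0$ for all other conjectures.

Call $P$ a *position* if, in the play of $h$ with $g_{G^P}$, the conjectures $p(0),\dots,p(t-1)$ are defined and make up exactly $\mathrm{dom}(T)$. Given $K$, the positions are computably enumerable. A position is *clean* if $\varphi_e\neq^*T_e$ for all $e\in\mathrm{dom}(T)$. The empty position $(0,\emptyset)$ is clean.

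An *$r$-extension of size $N$* of $P$ is a position $(t',T')$ with $T'\supseteq T$ that has exactly $N$ new conjectures, whose behaviors have at most $r$ jumps each. Put
$$b=\Big\lfloor\frac K{2(d+1)}\Big\rfloor,\qquad k_0=N_0=b,\qquad k_r=\Big\lfloor\frac b{\lceil\log(N_{r-1}+1)\rceil}\Big\rfloor,\qquad N_r=k_rN_{r-1}$$
for $1\le r\le d$. Since $N_r\le b^{r+1}$, we have $k_r=\Omega(K/\log K)$ for $r\ge1$. Hence $N_d=\Omega(K^{d+1}/\log^dK)$.

We define *moves* from a position $P$. Each consists of a search and a choice of a value $v$.

- A *0-move* runs the play with $g_{G^P}$ until a conjecture $e\notin\mathrm{dom}(T)$ first appears, say as $p(t'-1)$. It gives $e$ a constant behavior $v\in\{0,1\}$. This behavior has no influence on $p[t']$, so we obtain a 0-extension of size 1.
- An *$r$-move*, $1\le r\le d$, searches for the first $(r-1)$-extension $(t',T')$ of size $N_{r-1}$. It then *resets* the new conjectures to a common value $v\in\{0,\dots,N_{r-1}\}$, that is, it changes their behaviors to $v$ on all arguments greater than $t'$. This leaves $p[t']$ unchanged and adds at most one jump, so we obtain an $r$-extension of size $N_{r-1}$.

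Each $\varphi_e$ is a finite variant of at most one constant function. In each move there are more values than new conjectures. Hence, if $P$ is clean and the search succeeds, some $v$ gives a clean position.

Call a position *short* if it arises from the empty position by at most $k_d$ moves of level $d$, followed by at most $k_{d-1}$ moves of level $d-1$, and so on down to level $0$. Call it *$r$-short* if it arises in this way using only levels greater than $r$.

A short position $P$ is computed from $K$, the number of moves of each level, and the values chosen. The values take at most $b$ bits per level, so the total is at most $K/2+O(\log K)$ bits. Thus $g_{G^P}$ is a $K$-bit member of $\mathcal F(\mathrm{Step}_d)$, and $h$ learns it.

**Claim.** *From every clean $r$-short position one can make $k_r$ successive $r$-moves, all leading to clean positions. In particular, the position has an $r$-extension of size $N_r$.*

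*Proof.* We use induction on $r$. It suffices to show that the search succeeds at each position $P$ reached along the way.

For $r=0$, $P$ is short, so $h$ learns $g_{G^P}$. If $h$ converged to some $e\in\mathrm{dom}(T)$, we would have $\varphi_e=^*q=^*T_e$, although $P$ is clean. So a new conjecture appears.

For $r\ge1$, $P$ is clean and $(r-1)$-short. By the induction hypothesis it has an $(r-1)$-extension of size $N_{r-1}$, so the search finds one. □

Apply the claim with $r=d$ to the empty position. We obtain a short position $P$ with $N_d$ conjectures, and $h$ announces all of them against $g_{G^P}$. □

**Proof of part 3.** Define positions as before, with $\mathrm{Step}_*$ in place of $\mathrm{Step}_d$. Let $P_N$ be the first enumerated position with exactly $N$ conjectures, if there is one. Certainly $P_0$ exists.

Suppose that $P_N$ exists. Resetting all its conjectures to a suitable $v\le N$ gives a clean position $P$, which is computed from $K$, $N$ and $v$. As long as $N\le2^{K/2-c\log K}$, for a suitable constant $c$, the reaction $G^P$ is $K$-bit. So $h$ learns $g_{G^P}$ and must announce an $(N+1)$-st conjecture against it. Hence $P_{N+1}$ exists, and the bound follows by induction. □

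Theorem 5.1 gives the worst case over classes with a $d$-tracker. It does not determine the rate of every individual class.

## 6. Efficient self-reference

The fixed points of Theorem 3.1 are slow, since they simulate $2^K$ programs. Those obtained from source code are fast. We now show that, on average, this difference amounts to the existence of one-way functions. Programs that predict the reply to themselves are also the basis of Barak's non-black-box simulation [2].

In this section, programs are probabilistic Turing machines without input, in a standard coding with polynomial time s-m-n and self-reference. Each machine has a code of every sufficiently large length.

A *keyed reaction* is a polynomial time function $F$ with $F(k,e)\in\{0,1\}^{|k|}$ for all strings $k,e$. A program $e$ is *$T$-self-fulfilling* for $k$ if, with probability at least $2/3$, it prints $F(k,e)$ within $T$ steps.

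We use two known facts about infinitely-often one-way functions.

- If none exist, then for every polynomial time $u$ and every polynomial $P$ there is a probabilistic polynomial time $I$ with the following property [15]. For all large $\ell$ and uniform $w\in\{0,1\}^\ell$, the pairs $(w,u(w))$ and $(I(1^\ell,u(w)),u(w))$ are within statistical distance $1/P(\ell)$.
- If one exists, then there is a keyed reaction $F$ with the following property [10,12]. For every probabilistic polynomial time oracle machine there are infinitely many $n$ at which it distinguishes $F(k,\cdot)$, for uniform $k\in\{0,1\}^n$, from a random function with advantage less than $1/4$.

The positive direction below samples a key consistent with past answers, as in [13,20]. The additional point is that the sampling is done inside the announced program. So the transcript can be generated without running the inverter.

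**Theorem 6.1.** *The following are equivalent.*

(i) *There is no infinitely-often one-way function.*

(ii) *For every keyed reaction $F$ there are a polynomial $T$ and a probabilistic polynomial time oracle machine $A$ such that, for all large $n$, $A^{F(k,\cdot)}(1^n)$ outputs a $T(n)$-self-fulfilling program for $k$ with probability at least $3/4$. The probability is over uniform $k\in\{0,1\}^n$ and the coins of $A$.*

**Proof.** "(i) ⇒ (ii)": For a machine code $c$ and a list $y$ of $n$-bit strings, let $e(c,n,y)$ be the following program. It runs $c$ on $(c,1^n,y)$ to obtain a key $k'$, and prints $F(k',e)$, where $e$ is its own text. This text can be computed in polynomial time.

Let $\lambda=\lceil\log n\rceil$ and $J=2^{\lambda+6}$. For $k\in\{0,1\}^n$, $c\in\{0,1\}^\lambda$ and $j<J$, define
$$u(k,c,j)=(c,1^n,y_1\dots y_j),\qquad\text{where }y_{t+1}=F\big(k,e(c,n,y_1\dots y_t)\big).$$
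This is a polynomial time function, since no program is run. Take an inverter $I$ for $u$ with error at most $2^{-\lambda}/100$. For large $n$, let $c$ be a $\lambda$-bit code of the machine that runs $I$ and returns the key component.

The machine $A$ picks $j<J$ uniformly, obtains $y_1,\dots,y_j$ by $j$ queries, and outputs $e=e(c,n,y_1\dots y_j)$. This program runs in polynomial time.

Let $V_t$ be the set of keys that give the same first $t$ answers as $k$. Since $|V_0|=2^n$ and $|V_J|\ge1$, at most $7n$ indices $t$ have $|V_{t+1}|<0.9\,|V_t|$. So, except with probability $7/64$ over $j$, at least $90\%$ of the keys $k'\in V_j$ satisfy $F(k',e)=F(k,e)$.

Our particular $c$ has probability $2^{-\lambda}$ and is part of the output of $u$. Conditioned on it, the expected statistical distance between the key computed by $e$ and a uniform member of $V_j$ is at most $1/100$. By Markov's inequality, this distance is at most $0.2$, except with probability $1/20$.

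Thus, with probability at least $1-7/64-1/20>3/4$, the program $e$ prints $F(k,e)$ with probability at least $0.7$.

"(ii) ⇒ (i)": Suppose that (i) fails, and apply (ii) to the $F$ of the second fact. Consider the test that runs $A$, runs its output $e$ for $T(n)$ steps, and accepts if $e$ prints the oracle's value at $e$. With oracle $F(k,\cdot)$, it accepts with probability at least $1/2$ for all large $n$.

With a random function, the value at each string is drawn when that string is first queried. A fresh run of the string prints this value with expected probability at most $2^{-n}$. Summing over the polynomially many queries, including $e$, the test accepts with probability $o(1)$. This contradicts the choice of $F$. □
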